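# A Sharp Conditioning Threshold for Computing Sparse Solutions From Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask when the jointly sparse solution of a noiseless system $AX=B$ can be computed in polynomial time in the worst case. Let $A$ be $m\times n$, let $X$ have $r$ nonzero rows, and let $B$ have rank $L$. Let $\omega_k$ be the smallest eigenvalue among the Gram matrices of $k$ normalized columns of $A$. We give a forward selection algorithm that recovers $X$ whenever $k\omega_k>24(r-L)\ln k$ for some $k\ge\max(2r,4)$. Conversely, fix $0<\beta<1$ and $\epsilon,\eta>0$. Unless NP = RP, no polynomial-time algorithm recovers every solution with $r-L\le m^\beta$, for any prescribed rank $L\le m/2$. This holds even if $n\le(1+\eta)m$, any $m$ columns are independent, and $k\omega_k\ge m^{\beta-\epsilon}$ for all $m^\beta\le k\le m^{1-\epsilon}$. Thus, when $r$ is polynomially smaller than $m$, the worst-case threshold is $k\omega_k\approx r-L$, up to arbitrarily small powers of $m$. The construction also proves the condition number conjecture of Axiotis and Sviridenko under the assumption NP ≠ RP.**

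## I. Introduction

In the multiple measurement vector (MMV) problem, several signals are to be represented by one small set of columns from a dictionary. Cotter, Rao, Engan, and Kreutz-Delgado [1] proved that if any $m$ columns are independent and the measurements have rank $L$, then a solution with

$$r<(m+L)/2 \tag{1}$$

nonzero rows is the unique sparsest one. Since sparse approximation is NP-hard [2], they turned to suboptimal algorithms and left the analytical characterization of their performance open. Two questions lie behind this. What must be added to (1) before the solution can be computed efficiently? How much of that requirement is removed by having $L$ measurement vectors?

For $L=r$, the MUSIC algorithm needs only linear independence [3]. For $L<r$, it can be combined with a search over $r-L$ indices [4], or with greedy steps under restricted isometry or random dictionary assumptions [5]–[7]. On poorly conditioned dictionaries, the standard analysis of forward selection requires $k\omega_k$ to exceed $r$ by a logarithmic factor [2], [8]. That requirement does not improve with $L$.

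Axiotis and Sviridenko [9] conjectured that such a linear dependence on conditioning is unavoidable. Their conjecture was recently proved under a form of the Small-Set Expansion Hypothesis [10]. Earlier lower bounds concern the prediction error of sparse estimators [11] and approximation of the sparsity [12]. Closely related work treats the approximation of sparsest and shortest vectors [13], [14], and unique decoding in lattices and codes [15].

In this paper, we answer both questions for noiseless worst-case instances. Theorem 1 replaces $r$ in the conditioning requirement by the *rank defect* $r-L$. Theorem 2 shows that, unless NP = RP, the new requirement cannot be weakened by any fixed power of $m$ when $r$ is polynomially smaller than $m$. The hard instances satisfy (1) and have nearly square dictionaries.

The main tool is an encoding of satisfiability by sparse vectors. We do not claim its sparsity gap alone as new, since such gaps are the subject of [13], [14]. The threshold requires that a nearly linear gap hold together with uniqueness and nearly optimal numerical stability.

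The paper is organized as follows. Section II fixes the model. Section III gives the algorithm. In Section IV, we state the encoding and derive the lower bounds. The encoding is constructed in Section V, and Section VI concludes. Two lemmas are proved in the appendices.

## II. Problem Formulation

*Noiseless Model:* We observe $B=AX$, where $A\in\mathbb C^{m\times n}$ has nonzero columns $\mathbf a_j$. The set of nonzero rows of $X$ is $S$, and $r=|S|$ is the diversity. We write $L=\operatorname{rank}B$ and $d=r-L$.

*Conditioning:* After scaling the columns of $A$ to unit norm, define

$$\omega_k=\min\{\|A\mathbf v\|^2:\ \|\mathbf v\|=1,\ \|\mathbf v\|_0\le k\},\qquad k\le m. \tag{2}$$

Here $\|\cdot\|$ is the 2-norm and $\|\cdot\|_0$ counts nonzero entries. The independence assumption in [1] is $\omega_m>0$.

*Measure of Performance:* An algorithm succeeds if it returns $X$, with probability at least $2/3$ if it is randomized. It may be given $r$. Running times refer to inputs with rational real and imaginary parts. The class RP is randomized polynomial time with one-sided error.

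## III. Forward Sequential Selection With a Small Rank Defect

### A. Orthogonal Matching Pursuit

We use orthogonal matching pursuit (OMP) as a subroutine. It is given a target $\mathbf z_0$ and atoms of norm at most one. Each step selects an atom whose inner product with the residual $\mathbf z_i$ has the largest magnitude $\chi_i$, and projects out all selected atoms. It stops early if $\chi_i=0$. Hence

$$\|\mathbf z_{i+1}\|^2\le\|\mathbf z_i\|^2-\chi_i^2. \tag{3}$$

Suppose that $\mathbf z_0$ is a combination of atoms with coefficient vector $\mathbf c$. Then $\|\mathbf z_i\|^2=\langle\mathbf z_i,\mathbf z_0\rangle\le\chi_i\|\mathbf c\|_1$. Induction on (3) gives the classical bound [16]

$$\|\mathbf z_t\|^2\le\|\mathbf c\|_1^2/(t+1). \tag{4}$$

### B. The Algorithm

Normalize the columns, set $t=k-r-1$, and start with $I=\emptyset$. Let $P_I^\perp$ project orthogonally to the columns indexed by $I$. In each of $r$ rounds, compute $r'=r-|I|$ and $L'=\operatorname{rank}(P_I^\perp B)$, and add one index to $I$ as follows.

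1) If $2L'\ge r'$, let $\bar{\mathbf a}_j$ be the projection of $\mathbf a_j$ orthogonal to the columns of $A_I$ and $B$. For each $j\notin I$, run $t$ steps of OMP with target $\bar{\mathbf a}_j$ and the other projected columns as atoms. Add an index $j$ with the smallest residual.
2) If $2L'<r'$, run $t$ steps of OMP on a nonzero column of $P_I^\perp B$, with atoms $P_I^\perp\mathbf a_j$, $j\notin I$. Add an index whose coefficient is largest in magnitude.

Finally, solve $A_IX_I=B$.

Step 1 with $t=0$ is the augmented MUSIC test of [5], [6]. Representing one column by the others is an idea from subspace clustering [17]. The point here is that, once $B$ is projected out, some support column has such a representation with squared $\ell_1$ norm at most $2d$, however large $r$ is.

*Theorem 1:* Suppose that $k\ge\max(2r,4)$ and

$$k\omega_k>24(r-L)\ln k. \tag{5}$$

Given $A$, $B=AX$, $r$, and $k$, the algorithm returns $X$ in polynomial time.

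*Proof:* Write $\omega=\omega_k$, and note that $t+1\ge k/2$ and $t\ge k/4$. Assume inductively that $I\subsetneq S$, and put $S'=S\setminus I$. The columns of $A_S$ are independent, so $L'=\operatorname{rank}X_{S'}\ge\max(1,L-|I|)$. In particular, $r'-L'\le d$.

In Step 1, we have $\bar A_{S'}X_{S'}=0$. Let $H$ be the orthogonal projector onto the column space of $X_{S'}$. Some diagonal entry satisfies $H_{ii}\ge L'/r'$. Column $i$ of $H$, divided by $H_{ii}$, is a null vector of $\bar A_{S'}$ with $i$th entry one and squared norm $1/H_{ii}$. Therefore, $\bar{\mathbf a}_i$ is a combination of the other projected support columns, with

$$\|\mathbf c\|_1^2\le r'\|\mathbf c\|^2\le r'(r'-L')/L'\le2d.$$

By (4), its squared residual is at most $4d/k<\omega$.

For $j\notin S$, the residual is a combination of at most $r+t+1=k$ columns of $A$ in which $\mathbf a_j$ has coefficient one. Its squared norm is at least $\omega$. The selected index therefore belongs to $S'$.

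In Step 2, we have $r'<2d$. Let $\mathbf x$, supported on $S'$, be the true coefficient vector of the target. Let $\hat{\mathbf x}$ be the OMP coefficients after $i$ steps. The residual involves at most $k$ columns of $A$, so

$$\|\mathbf x-\hat{\mathbf x}\|\le\|\mathbf z_i\|/\sqrt\omega.$$

Only unselected atoms contribute to $\langle\mathbf z_i,\mathbf z_0\rangle$. It follows that $\|\mathbf z_i\|^2\le\chi_i\sqrt{r'/\omega}\,\|\mathbf z_i\|$. By (3), each step multiplies the squared residual by at most $1-\omega/r'$. After $t$ steps,

$$\|\mathbf x-\hat{\mathbf x}\|^2\le\omega^{-1}\exp(-t\omega/r')\,r'^2\|\mathbf x\|_\infty^2<\|\mathbf x\|_\infty^2/4.$$

The last inequality uses $t\omega/r'>3\ln k$, $\omega>1/k$, and $r'\le k/2$. Hence the largest entry of $\hat{\mathbf x}$ lies in $S'$.

There are at most $rn$ calls to OMP. All projections are onto spans of input vectors, and all comparisons become rational after squaring. The bit complexity is therefore polynomial. □

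If $k$ is unknown, one can try every value and keep a solution with $r$ nonzero rows. Such a solution is unique because $\omega_{2r}>0$.

## IV. Limits of Polynomial-Time Methods

### A. A Stable Encoding of Satisfiability

*Lemma 1:* Fix a rational $\alpha\in(0,1/4)$. A deterministic polynomial-time algorithm maps a 3-CNF formula $\Phi$ to a matrix $C$ with entries $0,\pm1$ and a vector $\boldsymbol\tau\in\{0,1\}^{n_0}$. The number $n_0$ of columns of $C$ is at least the size of $\Phi$. With $\Lambda=n_0^\alpha$, the following hold.

a) Each row and each column of $C$ has between one and $\Lambda$ nonzero entries.

b) If $\Phi$ is satisfiable, some $\mathbf x\in\{0,1\}^{n_0}$ has $\|\mathbf x\|_0\le\Lambda$, $C\mathbf x=0$, and $\boldsymbol\tau^T\mathbf x=1$.

c) If $\Phi$ is unsatisfiable, every real $\mathbf v$ with $\|\mathbf v\|_0\le n_0/\Lambda$ satisfies $\|\mathbf v\|_1\le\Lambda\|C\mathbf v\|_1$.

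d) If $\Phi$ has exactly one satisfying assignment, every such $\mathbf v$ satisfies $\|\mathbf v\|_1\le\Lambda(\|C\mathbf v\|_1+|\boldsymbol\tau^T\mathbf v|)$.

*Proof:* See Section V.

### B. Hardness Within the Uniqueness Region

*Theorem 2:* Fix rationals $\beta\in(0,1)$ and $\epsilon,\eta>0$, and a polynomial-time computable integer function $L(m)$ with $1\le L(m)\le m/2$. Unless NP = RP, no randomized polynomial-time algorithm recovers $X$ on all real rational instances with the following properties.

1) $m<n\le(1+\eta)m$, and any $m$ columns of $A$ are independent.
2) $\operatorname{rank}B=L(m)$, $r-L(m)\le m^\beta$, and (1) holds.
3) $\omega_k\ge m^{-\epsilon}\min(1,m^\beta/k)$ for every $k\le m^{1-\epsilon}$.

To compare the theorems, suppose that $r-L\le m^\beta$, $2r\le m^{1-\epsilon}$, and $m$ is large. The bound $k\omega_k\ge m^{\beta+\epsilon}$ at a single $k\ge2r$ makes recovery tractable. The bound $k\omega_k\ge m^{\beta-\epsilon}$ throughout $m^\beta\le k\le m^{1-\epsilon}$ does not.

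*Proof:* We may assume that $\epsilon<\beta$ and $\eta\le1$. Valiant and Vazirani [18] give a randomized polynomial-time reduction that preserves unsatisfiability and turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability. A parsimonious reduction puts it in 3-CNF. It therefore suffices to accept uniquely satisfiable formulas with constant probability and never accept unsatisfiable ones.

Apply Lemma 1 with $\alpha=\epsilon/20$. Let $\tilde C$ be $C$ with $\boldsymbol\tau^T$ added as its first row, and let $\mathbf e_1$ be the first unit vector. We analyze Steps 1–4 assuming that $\Phi$ is large and uniquely satisfiable.

*Step 1: Repetition.* Put $\beta'=\beta-\epsilon/2$, and choose a perfect square $D=\Theta(n_0^{\beta'/(1-\beta')})$. For $\mathbf z=(\mathbf z_1,\ldots,\mathbf z_{n_0})$ with $\mathbf z_i\in\mathbb R^D$, let $\bar{\mathbf z}$ be the vector of block means. Define

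$$A_1\mathbf z=\big(\sqrt D\,\tilde C\bar{\mathbf z},\ (\mathbf z_i-\bar z_i\mathbf 1)_i\big),\qquad \mathbf b_1=(\sqrt D\,\mathbf e_1,0).$$

Repeating each entry of $\mathbf x$ from Lemma 1b) gives a solution with at most $\Lambda D$ nonzero entries. The columns of $A_1$ have norm $O(\sqrt\Lambda)$.

Let $K_1=\lfloor n_0D/(2\Lambda)\rfloor$. Suppose that $\|\mathbf z\|_0\le k\le K_1$, and write $\zeta=\|A_1\mathbf z\|$. Split $\mathbf z=\mathbf z^++\mathbf z^-$, where $\mathbf z^+$ consists of the blocks with more than $D/2$ nonzero entries. There are at most $2k/D\le n_0/\Lambda$ such blocks.

Every other block satisfies $\|\mathbf z_i\|^2\le2\|\mathbf z_i-\bar z_i\mathbf 1\|^2$ by the Cauchy–Schwarz inequality. Hence $\|\bar{\mathbf z}^-\|_1\le\sqrt{2k}\,\zeta/D$. The vector $\tilde C\bar{\mathbf z}^+$ has at most $4\Lambda k/D$ nonzero entries, so

$$\|\tilde C\bar{\mathbf z}^+\|_1\le\sqrt{4\Lambda k/D}\,\|\tilde C\bar{\mathbf z}\|+2\Lambda\|\bar{\mathbf z}^-\|_1\le5\Lambda\sqrt k\,\zeta/D.$$

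Lemma 1d) now gives

$$\|\mathbf z\|\le\sqrt D\,\|\bar{\mathbf z}^+\|+\sqrt2\,\zeta\le7\Lambda^2\max(1,\sqrt{k/D})\,\|A_1\mathbf z\|. \tag{6}$$

*Step 2: Making null vectors dense.* Let $n_1=n_0D$, $\theta=\eta/8$, and $n_2=\lceil2n_1/\theta\rceil$. Draw an $n_2\times n_1$ matrix $\Psi$ with independent entries. Each entry is uniform on $\{1,\ldots,c\}$ with probability $c/K_1$ and is zero otherwise. Here $c$ is a large constant depending on $\eta$.

By (6), a nonzero vector in $\ker A_1$ has more than $K_1$ nonzero entries. A row of $\Psi$ annihilates a fixed such vector with probability at most $\pi=\exp(-c)+1/c$.

Expose a fixed set of $\lceil\theta n_2\rceil$ rows one at a time. While their common kernel within $\ker A_1$ is nonzero, each new row lowers its dimension except with probability at most $\pi$. If a nonzero vector survives, at least $\theta n_2/2$ rows have failed to do so. A union bound over the set and its failed rows gives probability at most $4^{n_2}\pi^{\theta n_2/2}=o(1)$ for large $c$.

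Thus, with probability $1-o(1)$, the vector $\Psi\mathbf z$ has more than $(1-\theta)n_2$ nonzero entries for every nonzero $\mathbf z\in\ker A_1$. By the Chernoff bound, with probability $1-o(1)$ all rows and columns of $\Psi$ also have $O(\Lambda)$ nonzero entries, and then $\|\Psi\|=O(\Lambda)$.

Define

$$A_2(\mathbf z,\mathbf y)=(A_1\mathbf z,\ \mathbf y-\Psi\mathbf z),\qquad\mathbf b_2=(\mathbf b_1,0),$$

and set $n=n_1+n_2$ and $m=\lfloor(1-\theta)n_2\rfloor$. Any $m$ columns of $A_2$ are independent, and $n\le(1+\eta)m$. The columns have norm $O(\Lambda)$. There is a solution $\mathbf v_*$ with $O(\Lambda^2D)$ nonzero entries. From (6),

$$\|\mathbf v\|\le O(\Lambda^3)\max(1,\sqrt{k/D})\,\|A_2\mathbf v\|\quad\text{if }\|\mathbf v\|_0\le k\le K_1. \tag{7}$$

*Step 3: Compression.* Let $\Gamma$ have $m$ rows and independent entries uniform on $\{\pm1,\ldots,\pm4^n\}$. Put $A=\Gamma A_2$ and $\mathbf b=\Gamma\mathbf b_2$. Each maximal minor of $A$ is a nonzero polynomial of degree $m$ in the entries of $\Gamma$. By the Schwartz–Zippel bound, all these minors are nonzero except with probability at most $m2^n/4^n$.

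We use [19, Th. 5.39]: an $m\times j$ matrix with independent isotropic sub-Gaussian rows has all singular values within $c_1\sqrt j+u$ of $\sqrt m$, except with probability $2\exp(-c_2u^2)$. The constants depend only on the sub-Gaussian norm.

Since $K_1\ln n=o(m)$, a union bound applies to all spans of $K_1$ columns of $A_2$. With probability $1-o(1)$, a fixed multiple of $\Gamma$ preserves norms within a factor of two on all of them. After normalizing the columns, (7) gives

$$\omega_k(A)\ge\Omega(\Lambda^{-8})\min(1,D/k),\qquad k\le K_1.$$

We have $D=\Theta(m^{\beta-\epsilon/2})$, $\Lambda\le m^{\epsilon/20}$, and $K_1\ge m^{1-\epsilon}$. This proves Properties 1 and 3, and it also gives $\|\mathbf v_*\|_0\le m^\beta$.

*Step 4: Rank.* Form $B$ from $\mathbf b$ and $L-1$ columns of $A$ belonging to the coordinates $\mathbf y$. The corresponding $X$ consists of $\mathbf v_*$ and $L-1$ unit vectors. It has rank $L$, because the $\mathbf z$ part of $\mathbf v_*$ is nonzero. Its diversity is at most $L-1+m^\beta<(m+L)/2$. Property 2 follows.

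Run the supposed algorithm, with its time limit, for each possible $r$. From the first column of each output, compute the block means $\bar{\mathbf z}$. Accept if $\tilde C\bar{\mathbf z}=\mathbf e_1$ and $\|\bar{\mathbf z}\|_0\le\Lambda$. A uniquely satisfiable formula is accepted with probability at least $2/3-o(1)$. By Lemma 1c), an unsatisfiable formula is never accepted. □

### C. Consequences for Approximate Solutions

The encoding also shows that the rate (4) is optimal among polynomial-time selection methods, up to factors $n^\epsilon$, unless P = NP. This is true even for exactly sparse targets.

*Corollary 1:* For every $\epsilon>0$, it is NP-hard to distinguish the following cases for a unit vector $\mathbf b$ and a dictionary of $n$ normalized columns.

- The vector $\mathbf b$ is a combination of at most $n^\epsilon$ columns, with coefficients of $\ell_1$ norm at most $n^\epsilon$.
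- For every $k\le n^{1-\epsilon}$, any $k$ columns leave a residual of norm at least $n^{-\epsilon}/\sqrt k$.

*Proof:* Use $\tilde C$ and $\mathbf b=\mathbf e_1$, with $\alpha<\epsilon/2$. A satisfiable formula gives the first case. For an unsatisfiable formula and $\|\mathbf v\|_0\le k\le n_0/\Lambda$, Lemma 1 gives

$$|\boldsymbol\tau^T\mathbf v|^2\le\|\mathbf v\|_1^2\le\Lambda^3k\,\|C\mathbf v\|^2. \tag{8}$$

Minimizing over the value of $\boldsymbol\tau^T\mathbf v$ yields $\|\tilde C\mathbf v-\mathbf e_1\|^2\ge1/(1+\Lambda^3k)$. □

*Corollary 2:* Fix $\gamma\in(0,1]$. Suppose a randomized polynomial-time algorithm is given $r$, $\mathbf b$, and a matrix $A$ of full column rank, and returns with probability at least $2/3$ a vector $\mathbf v$ with

$$\|A\mathbf v-\mathbf b\|^2\le\min_{\|\mathbf u\|_0\le r}\|A\mathbf u-\mathbf b\|^2+\tfrac14,\qquad\|\mathbf v\|_0=O(r\kappa^{1-\gamma}),$$

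where $\kappa$ is the condition number of $A^TA$. Then NP = RP.

*Proof:* Take $\alpha<\gamma/8$, $r=\lfloor\Lambda\rfloor$, and the least squares objective

$$\lceil\sqrt{n_0}\rceil^2\|C\mathbf v\|^2+(\boldsymbol\tau^T\mathbf v-1)^2+\lceil4\Lambda\rceil^{-2}\|\mathbf v\|^2.$$

Since $\|C\|\le\Lambda$, we have $\kappa=O(n_0\Lambda^4)$. A successful output therefore has at most $n_0/\Lambda^3$ nonzero entries for large $n_0$. If $\Phi$ is satisfiable, its objective is at most $1/16+1/4$. Otherwise, (8) shows that every vector this sparse has objective at least $1/2$. □

Restricted condition numbers are at most $\kappa$, so this implies the conjecture of [9] under NP ≠ RP. Our instances have polynomially large $\kappa$. Those of [10] have bounded $\kappa$ but require the stronger hypothesis.

## V. Construction of the Encoding

An assignment can be viewed as a point mass on an exponentially large vector space. We replace a function on that space by its images in several smaller quotient spaces, together with equations requiring the images to agree. We repeat this until all the spaces have polynomial size. The main task is to show that sparse images that nearly agree are close to the images of a single function.

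### A. Tables and Lossless Families

Let $N$ be the size of $\Phi$, so that it bounds the numbers of variables and clauses. Fix an integer $h\ge12/\alpha$. By adding variables forced to zero, assume that $N$ is large in terms of $h$. Let $\ell$ be the least integer with $\ell^\ell\ge N$, and set

$$e=11\ell,\quad\mu=he,\quad q\text{ a prime in }[\mu^{10h},2\mu^{10h}],\quad K=q^{\mu-3e},\quad\delta=\mu^{-2}.$$

Since $\mu\le\ell^2$ and $\ell^\ell\le N^2$, the number $q^\mu$ is polynomial in $N$. We write $\mathbb F$ for the field with $q$ elements.

A *table* is a real function $T$ on a finite set. Put $\bar T(x)=1+|T(x)|$ if $T(x)\ne0$, and $\bar T(x)=0$ otherwise. The *weight* of $T$ is

$$|T|=\sum_x\bar T(x)=\|T\|_0+\|T\|_1.$$

It satisfies the triangle inequality. For a map $\varphi$, the table $\varphi_*T$ is obtained by summing $T$ over fibers, and $|\varphi_*T|\le|T|$. If $\varphi$ is reduction modulo a subspace $O$, we write $T/O$.

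A *section* of a surjection is a right inverse. Its *loss* for a nonnegative function $w$ is the total of $w$ outside its image. A family of surjections $(\varphi_s)_{s\in\mathbb F}$ is *lossless* if every $w\ge0$ with $\|w\|_0\le K$ admits sections whose average loss is at most $\delta\|w\|_1$.

Suppose that a section $\sigma$ of $\varphi$ has loss $\lambda$ for $\bar T$. Considering each fiber separately gives

$$|\sigma_*\varphi_*T-T|\le2\lambda,\qquad\|\sigma_*\varphi_*\bar T-\bar T\|_1\le2\lambda,\qquad\|\varphi_*\bar T-\overline{\varphi_*T}\|_1\le2\lambda. \tag{9}$$

For a lossless family, the last inequality implies

$$|T|\le2\,\mathbb E_s|(\varphi_s)_*T|\qquad\text{whenever }|T|\le K. \tag{10}$$

This is a version of the $\ell_1$ inequality for expanders [21].

*Lemma 2:* Let $\mu\le\Delta\le\mu^5$, and write $\mathbb F^\Delta=Y\oplus U$ with $\dim Y=\mu$. The following can be computed in time polynomial in $N$.

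a) Linear maps $M_s:U\to Y$ such that, for every subspace $Y_0\subseteq Y$ of dimension at most $e$, the maps
$$\varphi_s:(Y/Y_0)\oplus U\to Y/Y_0,\qquad\varphi_s(y,u)=y+M_su,$$
form a lossless family. If $\Delta=\mu^2$ and $Y_0=0$, any $\mu$ of these maps together form a bijection onto $Y^\mu$.

b) For any three coordinates, a lossless family of linear surjections $\mathbb F^\Delta\to\mathbb F^\mu$, each of which keeps those coordinates among its outputs.

These families remain lossless if the same map is applied to any number of copies of the domain, or if an additional factor is carried along unchanged.

*Proof:* See Appendix A.

### B. Gluing Sparse Tables

Let $V$ be a finite-dimensional vector space over $\mathbb F$. A family of subspaces $(R_u)_{u\in\mathbb F}$ is *lossless modulo* $O$ if the maps $V/O\to V/(O+R_u)$ form a lossless family.

A *cover* of $V$ is a list of subspaces that contains three families $(P_s)$, $(Q_t)$, $(R_u)$ and has the following properties.

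1) Each family is lossless modulo every member of the other two. Also, $(R_u)$ is lossless modulo every $P_s+Q_t$.
2) For some $J\le\mu$, all distinct $s_1,\ldots,s_J$, and all $t,u$,
$$(R_u+Q_t)\cap\bigcap_j(P_{s_j}+Q_t)=Q_t.$$
Moreover, if a coset of $R_u$ meets a given coset of each $P_{s_j}$, then all $J+1$ cosets have a common point.
3) Each further member $O$ is assigned one of the three families, which is lossless modulo $O$.

Members of different families are called *adjacent*. A further member is adjacent to all members of its assigned family.

*Lemma 3:* For each member $O$ of a cover, let $T_O$ be a table on $V/O$ with $|T_O|\le a\le K/q^2$. Suppose that

$$|T_O/(O+O')-T_{O'}/(O+O')|\le\rho$$

for all adjacent $O,O'$. Then there is a table $Z$ on $V$ with $|Z|\le6qa$ and $|T_O-Z/O|\le q\rho$ for every $O$.

*Proof:* See Appendix B.

### C. Systems and Refinement

A *system* consists of tables on vector spaces and two kinds of checks.

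- A *link* requires $\varphi_*T-\psi_*T'=0$ for two distinct tables.
- A *clause check* requires $\varphi_*T$ to vanish on a set specified by three coordinates.

All check maps are linear surjections onto spaces of dimension at least $\mu$. The *residual* of a check is the weight of the table that it requires to vanish.

To *refine* a system, choose a cover for each table $T$. Replace $T$ by children $T_O$, and link adjacent children on $V/(O+O')$. Compose each old check with the $q$ members of a lossless family of linear maps on its target. For a clause check, the family must keep the three relevant coordinates. The covers must be chosen so that each composed map factors through a child. The composed check is then imposed on the corresponding children.

Suppose that the new tables have weights at most $a\le K/q^2$ and residuals at most $\rho$. Lemma 3 supplies old tables. An old residual table has weight at most $12qa\le K$, so (10) bounds its weight by $2(\rho+2q\rho)$. Thus:

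$$\text{old weights}\le q^2a,\qquad\text{old residuals}\le q^2\rho,\qquad|T_O-T/O|\le q\rho. \tag{11}$$

### D. The Sequence of Refinements

*Initial System:* Use the space $(\mathbb F^\mu)^{\otimes\ell}$, whose dimension is at least $N$. Impose a condition for each clause, a Boolean condition for each variable, and a zero condition for each unused coordinate. There are $N_c\le N+\mu^\ell\le q^\ell$ conditions. Give each condition its own table, required to vanish where the condition fails. Link consecutive tables by the identity map.

*Tensor Rounds:* We maintain three properties.

- Every table is on $(\mathbb F^\mu)^{\otimes j}$.
- After reordering the axes, the two maps of each link have the forms $\varphi'\otimes I$ and $\psi'\otimes I$, where $I$ acts on $j-3$ axes.
- Every clause check uses the identity map.

While $j\ge6$, form the following cover. For every ordered pair of axes, identify their product with $\mathbb F^{\mu^2}$. Apply to it any map from Lemma 2a) with $Y_0=0$, or from Lemma 2b), and include the resulting kernel in the cover. There are at most $\ell^2(1+\mu^6)q\le q^2$ members. Each quotient has $j-1$ axes.

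The three main families use Lemma 2a) on the pairs $(1,2)$, $(3,4)$, and $(5,6)$. Maps on disjoint pairs commute. Property 1 of a cover therefore follows from the last statement of Lemma 2. Property 2 follows from the bijection in Lemma 2a), with $J=\mu$. Every pair of axes is disjoint from one of the three main pairs, which gives Property 3.

Compose an old link with Lemma 2a) on two of its identity axes. Compose a clause check with Lemma 2b) on axes $(1,2)$, keeping the positions of its three coordinates along those axes. All these maps factor through children. The inherited links and the new links are the identity on $j-4$ axes, so the three properties persist.

After $\ell-5$ rounds, each table is on a space of dimension $\mu^5$. A child has at most $q^2$ more checks than its parent. Hence each table now has at most $3+\ell q^2\le q^3$ checks.

*Direct Sum Rounds:* While the common dimension $\Delta$ is at least $\mu+3e$, set

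$$g=\begin{cases}\lfloor(\Delta-\mu)/3\rfloor,&\Delta\ge4\mu,\\ e,&\Delta<4\mu.\end{cases}$$

Write $V=Y\oplus U_1\oplus U_2\oplus U_3\oplus W$, with $\dim Y=\mu$ and $\dim U_i=g$. Let $P_s=\{x-M_sx:x\in U_1\}$. Define $Q_t$ and $R_u$ in the same way from $U_2$ and $U_3$. Property 1 follows from Lemma 2a). Property 2 holds with $J=1$, since the sum $P_s+Q_t+R_u$ is direct.

Compose each old check with a family from Lemma 2b). For each resulting map $\psi:V\to\mathbb F^\mu$, add a $g$-dimensional subspace $O\subseteq\ker\psi$ to the cover.

- If $\Delta\ge4\mu$, choose $O\subseteq U_1\oplus U_3$. This is possible because $2g-\mu\ge g$.
- Otherwise, choose $O\subseteq Y\oplus U_1$, a space of dimension $\mu+g$.

In both cases, $Y_0=O\cap Y$ has dimension at most $e$, and $V/O\cong(Y/Y_0)\oplus U_2\oplus W'$ for some $W'$. By Lemma 2a), the family $(Q_t)$ is lossless modulo $O$. This gives Property 3.

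All children have dimension $\Delta-g$. The new links have targets of dimension at least $\Delta-2g\ge\mu$. There are $O(\log\mu)+3h=O(\log\ell)$ rounds.

A table with $E\ge1$ checks has at most $q^2E$ children, each with at most $q^2E$ checks. These rounds therefore multiply the number of tables by $q^{O(\log^2\ell)}\le q^\ell$, and they leave at most $q^\ell$ checks per table.

### E. Proof of Lemma 1

There are at most $2\ell$ rounds in total. The final system has $N_T\le q^{4\ell}$ tables, on spaces of dimension between $\mu$ and $\mu+3e$. Its total number of entries satisfies

$$q^\mu\le n_0\le q^{\mu+4e}.$$

In particular, $\Lambda\ge q^{12e}$ and $n_0/\Lambda\le q^{\mu-8e}$. Intermediate systems are stored only through their linear maps and three-coordinate conditions, so the construction takes polynomial time.

Let $C$ be the matrix of the final checks, and let $\boldsymbol\tau^T\mathbf v$ be the sum of the first table. Each column of $C$ has between one and $q^\ell$ nonzero entries. Since all check maps are surjective onto spaces of dimension at least $\mu$, each row has between one and $2q^{3e}$. This proves a).

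A satisfying assignment $z$ gives a unit point mass in each initial table. Its successive images satisfy all checks. Call the resulting vector $\mathbf x(z)$. It has $N_T$ ones, which proves b).

Now suppose that $|\mathbf v|\le K/q^{4\ell}$, and put $\rho=|C\mathbf v|$. Apply (11) backward through all rounds. We obtain initial tables $T_1,\ldots,T_{N_c}$ with residuals at most $\rho_0=q^{4\ell}\rho$. Each final table is within $\rho_0$ of the image of its ancestor.

The initial links give $|T_i-T_1|\le(N_c-1)\rho_0$. Hence $T_1$ has weight at most $N_c\rho_0$ on the points violating any one condition. Let $Z$ be its restriction to the satisfying assignments. Then

$$\Big|\mathbf v-\sum_zZ(z)\mathbf x(z)\Big|\le N_T(1+N_c+N_c^2)\rho_0\le q^e|C\mathbf v|. \tag{12}$$

Given $\mathbf v$ with $0<\|\mathbf v\|_0\le q^{\mu-8e}$, scale it so that $\|\mathbf v\|_1=q^{4e}\|\mathbf v\|_0$. Then $|\mathbf v|\le2K/q^e$, so (12) applies. Also, $\|C\mathbf v\|_0\le q^e\|\mathbf v\|_0$. The $\ell_1$ distance $\xi$ from $\mathbf v$ to the span of the vectors $\mathbf x(z)$ therefore satisfies

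$$\xi\le q^e\|C\mathbf v\|_1+q^{-2e}\|\mathbf v\|_1. \tag{13}$$

This inequality is homogeneous, so it holds without the scaling.

If $\Phi$ is unsatisfiable, then $\xi=\|\mathbf v\|_1$, and c) follows.

If $z$ is the only satisfying assignment, the multiple of $\mathbf x(z)$ nearest to $\mathbf v$ has a coefficient of magnitude at most $|\boldsymbol\tau^T\mathbf v|+\xi$. Thus $\|\mathbf v\|_1\le N_T|\boldsymbol\tau^T\mathbf v|+(N_T+1)\xi$. Combining this with (13) gives

$$\|\mathbf v\|_1\le2q^{2e}\big(|\boldsymbol\tau^T\mathbf v|+\|C\mathbf v\|_1\big),$$

which proves d). □

## VI. Conclusion

For noiseless MMV problems, $L$ independent measurement vectors reduce the conditioning needed for efficient recovery from $k\omega_k\approx r$ to $k\omega_k\approx r-L$. Repeated forward selection attains this level within a logarithmic factor. When $r$ is polynomially smaller than $m$, no polynomial-time method improves on it by a power of $m$ in the worst case, unless NP = RP. This applies in particular to any polynomial-time implementation of the algorithms in [1].

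The hard dictionaries and sources are specially constructed, so the lower bound says nothing about random instances. It remains open to close the subpolynomial gap between the two theorems and to find the best noise tolerance under (5).

## Appendix A
## Lossless Linear Maps

*Proof of Lemma 2:* We use the expanders of Kalev and Ta-Shma [20] and first recall their argument.

Identify $\mathbb F^\Delta$ with the polynomials of degree less than $\Delta$. Fix $j\in\{\mu-3,\mu\}$, and put $\delta_0=2\mu^{-4}$. For a set $\mathcal U$ of at most $q^eK$ polynomials, define

$$\mathcal W(\mathcal U)=\{(s,f(s),f'(s),\ldots,f^{(j-1)}(s)):s\in\mathbb F,\ f\in\mathcal U\}.$$

We claim that

$$|\mathcal W(\mathcal U)|\ge(1-\delta_0)q|\mathcal U|. \tag{14}$$

By counting monomials, some nonzero polynomial $\mathcal Q$ vanishes on $\mathcal W(\mathcal U)$ and has total degree at most

$$(j+1)(q^{e+1}K)^{1/(j+1)}\le(\mu+1)q^{1-1/h}\le\delta_0q/\Delta.$$

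We prove (14) by induction on the degree of such a polynomial. The claim is trivial if $\mathcal U$ is empty, as it must be when $\mathcal Q$ is constant.

For $f\in\mathcal U$, the polynomial $\mathcal Q(x,f,\ldots,f^{(j-1)})$ has degree less than $q$ and vanishes on $\mathbb F$. It is therefore zero. In particular, $\mathcal Q$ involves a variable other than the first. Let $\mathcal Q'$ be its partial derivative with respect to the last variable that occurs. This derivative is nonzero because $\deg\mathcal Q<q$.

Let $\mathcal U_0$ consist of those $f\in\mathcal U$ that also solve the differential equation given by $\mathcal Q'$. Induction applies to $\mathcal U_0$, and $\mathcal Q'$ vanishes on $\mathcal W(\mathcal U_0)$.

Each remaining $f$ contributes at least $(1-\delta_0)q$ points at which $\mathcal Q'\ne0$. At such a point, repeated differentiation of the equation for $\mathcal Q$ determines all higher derivatives of $f$. Since $\Delta<q$, the point determines $f$. These contributions are disjoint, which proves (14).

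For a), let $Y$ consist of the polynomials of degree less than $\mu$, and put $\varphi_s(f)=f\bmod(x-s)^\mu$. This map is the identity on $Y$. The bijection statement is the Chinese remainder theorem. Applying (14) to unions of cosets of $Y_0$ shows that the induced maps satisfy

$$\mathbb E_s|\varphi_s(\mathcal U)|\ge(1-\delta_0)|\mathcal U|\qquad\text{for }|\mathcal U|\le K. \tag{15}$$

For b), take the specified coordinate functionals and the coefficients of $f\bmod(x-s)^{\mu-3}$. Choose $\mu$ independent functionals that include the distinct specified coordinates and whose span contains all these functionals. The resulting surjections also satisfy (15).

It remains to derive losslessness on any number of copies from (15). We use a prefix tree, as in the analysis of interleaved codes [24]. An unchanged factor is handled by summing $w$ over that factor.

Arrange the weighted tuples in their prefix tree. Define a section by choosing, one coordinate at a time, the heaviest child with the required image. Ties are broken in a fixed order. If there is no such child, complete the preimage arbitrarily.

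At a node, let the child weights be $w_1\ge w_2\ge\cdots$. Let $c_i$ be the fraction of seeds $s$ for which child $i$ has the same image as an earlier child. Then $c_1=0$, and (15) gives

$$\sum_{i=2}^pc_i\le\delta_0p\le2\delta_0(p-1),\qquad p\ge2.$$

Summation by parts yields $\sum_ic_iw_i\le2\delta_0\sum_{i\ge2}w_i$.

A tuple $x$ passes through a child other than the first at most $\log_2(\|w\|_1/w(x))$ times, because each such passage at least halves the weight. Summing over all nodes, the average loss is at most

$$2\delta_0\sum_xw(x)\log_2\frac{\|w\|_1}{w(x)}\le2\delta_0\|w\|_1\log_2K\le\delta\|w\|_1.\qquad\square$$

## Appendix B
## Proof of the Gluing Lemma

The use of a third direction to enforce consistency comes from testing tensor product codes [22]. Related statements for products of two lossless expanders appear in [23].

*Proof of Lemma 3:* Write $F_s,G_t,H_u$ for the tables of the three families, and set

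$$w=\mathbb E_s|F_s|+\mathbb E_t|G_t|+\mathbb E_u|H_u|\le3a,\qquad\vartheta=\rho+6\delta w.$$

Each of these tables has weight at most $qw$. We construct a table on $V$ whose images, when subtracted, halve $w$ unless $w$ is already small in terms of $\rho$.

*Matching:* Choose sections $\sigma_{su}$ of $V/P_s\to V/(P_s+R_u)$ for $\bar F_s$, with losses $\lambda_{su}$. Choose sections of $V/R_u\to V/(P_s+R_u)$ for $\bar H_u$, with losses $\lambda'_{su}$. By Property 1 of a cover, both losses can be made to average at most $\delta w$.

For a coset $c\in V/R_u$, put $f_{su}(c)=\sigma_{su}(c+P_s)$. This coset of $P_s$ meets $c$. From (9) and the inequality $\|\bar T-\bar T'\|_1\le|T-T'|$, we obtain

$$|(f_{su})_*H_u-F_s|\le\rho+2\lambda_{su},\qquad\|(f_{su})_*\bar H_u-\bar F_s\|_1\le\rho+4\lambda_{su}+2\lambda'_{su}. \tag{16}$$

Both bounds average at most $\vartheta$. Construct $g_{tu}:V/R_u\to V/Q_t$ in the same way, with $G_t$ in place of $F_s$.

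*Consistency:* Let $\mathcal B_{stu}$ be the set of $c$ for which $f_{su}(c)$ and $g_{tu}(c)$ differ modulo $P_s+Q_t$. The nonnegative function

$$\bar F_s/(P_s+Q_t)+\bar G_t/(P_s+Q_t)$$

does not depend on $u$. By Property 1, it admits sections of $V/(P_s+Q_t)\to V/(P_s+Q_t+R_u)$ whose loss, averaged over $s,t,u$, is at most $\delta w$.

The cosets $f_{su}(c)+Q_t$ and $g_{tu}(c)+P_s$ lie in the same fiber of this map. If they differ, at least one is outside the image of the section. The second bound in (16), and its counterpart for $g_{tu}$, therefore give

$$\mathbb E_{s,t,u}\sum_{c\in\mathcal B_{stu}}\bar H_u(c)\le\delta w+2\vartheta\le3\vartheta. \tag{17}$$

*Lifting:* Choose $u$ and distinct $s_1,\ldots,s_J$ uniformly at random. By Property 2, there is a point

$$x(c)\in c\cap\bigcap_jf_{s_ju}(c).$$

If $c$ belongs to none of the sets $\mathcal B_{s_jtu}$, the same property gives $x(c)\in g_{tu}(c)$.

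Put $Z_1=x_*H_u$, so that $|Z_1|\le qw$. By (16) and (17), some choice of $u,s_1,\ldots,s_J$ satisfies

$$\mathbb E_t|G_t-Z_1/Q_t|\le\vartheta+6J\vartheta\le7\mu\vartheta.$$

Subtract the images of $Z_1$ from all tables. The discrepancies between adjacent tables do not change. The remaining tables $F_s$ and $H_u$ have weights at most $2qw\le K$. Applying (10) with the family $(Q_t)$ shows that each of these weights is at most $2(\rho+7\mu\vartheta)$. The new value of $w$ is therefore at most

$$39\mu\vartheta=39\mu\rho+234w/\mu\le39\mu\rho+w/4.$$

*Iteration:* While $w>156\mu\rho$, this step halves $w$. The process terminates because a nonzero $w$ is at least $1/q$. The sum $Z$ of the subtracted tables has weight at most $6qa$.

Finally, every member $O$ of the cover is adjacent to all members of a family that is lossless modulo $O$. Since $|T_O-Z/O|\le a+6qa\le K$, inequality (10) gives

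$$|T_O-Z/O|\le2(\rho+156\mu\rho)\le q\rho.\qquad\square$$
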